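# Distributed Average Tracking with Network-Independent Control Authority

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the control inputs must be for agents that do not communicate to track the average of their reference inputs exactly, in the sense of Filippov. For single integrators with bounded references of speed at most $\bar v$, every input bound $K>\bar v$ is shown to suffice on every connected graph, and no $K<\bar v$ does. The protocol is memoryless and senses only positions. It is tuned to a spanning tree in advance, and it makes some agents move away from their neighbors. In contrast, attractive memoryless protocols need $K=\Theta(D\bar v)$ on paths, cycles and square grids of diameter $D$. On these graphs, for $K\ge20\bar v$, the best disturbance tolerance of an exact memoryless protocol is $\Theta(K/D)$. Finally, network-independent input bounds are obtained for teams of single-integrator, double-integrator and Euler-Lagrange agents, provided that relative velocities are also sensed and the reference accelerations are bounded.

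## I. Introduction

Sensor fusion, formation control and distributed optimization often require a team to follow the average of time-varying signals, each known to one agent [2]. When the agents are vehicles, the averaging algorithm is a control law and has to respect their actuators. The average moves no faster than the fastest signal. Hence it is natural to ask whether a larger team needs stronger actuators at all.

Linear algorithms were studied first. In [3], a proportional-integral estimator achieves a bounded error for slowly varying inputs. In [4], bounded commands are handled by letting each agent follow a local filter. However, the filter states are communicated, and an error remains for general inputs.

Nonsmooth algorithms remove this error. In [5], a signum term is placed on each edge, and inputs with bounded derivatives are tracked exactly. Robust and higher-order versions are given in [6], [7]. In these algorithms the two ends of an edge pull each other equally. The edges of a cut must then balance all the inputs on one side, so the required gain grows linearly with the length of a path. Such cut conditions are studied in [8].

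For physical agents, [9] treats double integrators with reduced velocity measurements, and [10] treats heterogeneous second-order agents. Rahili and Ren [1] consider teams with three kinds of dynamics. Their communication-free law for single integrators is

$$u_i=-\beta_i\,\mathrm{sgn}\Big[\sum_{j\in\mathcal N_i}(x_i-x_j)\Big]-(x_i-r_i)+\dot r_i. \tag{1}$$

Its gain condition, $\beta_i>\bar r+\bar v$, involves only the bounds on the references and their speeds, and not the network. However, (1) admits the sliding consensus described in [11], so some of its Filippov solutions miss the average (Remark 1). To our knowledge, no exact memoryless protocol with a network-independent input bound has been established.

In this paper, it is first proved that no replacement of the coupling term in (1) gives such a bound. More generally, every exact attractive memoryless protocol needs inputs of order $N\bar v$ on a path of $N$ agents. Then a protocol is constructed whose input bound is arbitrarily close to $\bar v$ on every connected graph. It uses the same kinds of measurements as (1), but reads neighbors separately and requires weights computed from a spanning tree. The agents are given masses of both signs, so that along some edges one agent pursues and the other retreats. Two further protocols match the lower bounds up to constants on paths, cycles and square grids. The construction is then extended to the heterogeneous teams of [1], using relative velocities and bounded reference accelerations.

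Several ingredients have earlier sources. Asymmetric coupling is known to improve the scaling of platoons [12], and the self-propelled pair of opposite masses goes back to [13]. The lower bound combines the splicing of executions [14] with averaging over the position of a cut [15]. The Euler-Lagrange agents use integral sliding mode control [16].

## II. Notations and Preliminaries

The interaction graph $G$ is undirected, with node set $\mathcal I=\{1,\dots,N\}$, $N\ge2$, neighbor sets $\mathcal N_i$ and diameter $D$. The indicator vector of $A\subseteq\mathcal I$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_{\mathcal I}$. Let $\mathrm{Sgn}(e)=\{\mathrm{sgn}(e)\}$ for $e\neq0$ and $\mathrm{Sgn}(0)=[-1,1]$. An absolutely continuous function has zero derivative almost everywhere on its zero set.

For a locally bounded Borel map $f:\mathbb R^N\to\mathbb R^N$, let $\mathcal F_\delta(x)$ be the closed convex hull of the essential range of $f$ on $x+[-\delta,\delta]^N$. The Filippov set is $\mathcal F(x)=\bigcap_{\delta>0}\mathcal F_\delta(x)$.

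**Lemma 1.** A vector $\zeta$ lies in $\mathcal F(x)$ if and only if $\mathbb Ef(x+X^n)\to\zeta$ for some random vectors $X^n$ that have densities and satisfy $\|X^n\|_\infty\le1/n$.

*Proof:* The expectations $\mathbb Ef(x+X)$, over all densities on $[-\delta,\delta]^N$, form a convex set. Its support function at $\xi$ is the essential supremum of $\xi^Tf$ on $x+[-\delta,\delta]^N$. Hence its closure is $\mathcal F_\delta(x)$. These compact sets decrease to $\mathcal F(x)$. ∎

**Lemma 2** (Haddad's viability theorem [17, Ch. 4]). Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that $F(y)$ meets the tangent cone of $\Omega$ at every $y\in\Omega$. Then from each point of $\Omega$ some solution of $\dot y\in F(y)$ stays in $\Omega$ for a positive time.

## III. Problem Statement

Until Subsection III-D, the agents are scalar single integrators,

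$$\dot x_i=u_i+w_i,\qquad i\in\mathcal I,$$

where $w_i$ is a measurable disturbance with $|w_i|\le\bar w$. Unless a disturbance is mentioned, $w=0$.

**Assumption 1.** The graph $G$ is connected.

**Assumption 2.** The references $r_i$ are Lipschitz, with $|r_i|\le\bar r$ and $|\dot r_i|\le\bar v$ for known constants $\bar r,\bar v>0$.

Both assumptions are in force throughout. With $r_{\rm av}=\frac1N\sum_jr_j$, the goal is

$$\lim_{t\to\infty}|x_i(t)-r_{\rm av}(t)|=0,\qquad i\in\mathcal I. \tag{2}$$

A *memoryless protocol* has the form

$$u_i=f_i(z_i,x_i,r_i,\dot r_i),\qquad z_i=(x_j-x_i)_{j\in\mathcal N_i}.$$

Each $f_i$ is Borel and locally bounded. It is continuous in $(r_i,\dot r_i)$, uniformly for $(z_i,x_i)$ in bounded sets. It may have arbitrary discontinuities in the positions, and its design may use the whole graph.

- The protocol is *exact* if, for all references satisfying Assumption 2, every maximal Filippov solution exists on $[0,\infty)$ and satisfies (2).
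- It has *authority* $K$ if $|f_i|\le K$ for all $i$, all positions, and all $|r_i|\le\bar r$, $|\dot r_i|\le\bar v$. It has *local authority* $K$ if this holds for $x$ in some neighborhood of the origin.
- It is *attractive* if each $f_i$ is nondecreasing in every entry of $z_i$ and nonincreasing in the argument $x_i$.

For example, (1) is attractive and has local authority $K$ for any $K>\max_i\beta_i+\bar r+\bar v$.

**Remark 1.** Consider (1) with $N\ge3$, $\beta_i=\beta$ and $r=0$, and let $L$ be the Laplacian. The range of $L$ is $\mathbf 1^\perp$. Hence, for each $k$, the term $-\beta\,\mathrm{sgn}(Lx)$ equals $\beta(\mathbf 1-2\cdot\mathbf 1_{\{k\}})$ on open sets arbitrarily near any consensus point. Averaging over $k$ shows that $x\equiv\beta(1-2/N)\mathbf 1$ is a Filippov solution, although $r_{\rm av}=0$. Thus the first theorem of [1] does not hold for all Filippov solutions. This is the mechanism of [11, Example 5].

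### A. Lower Bounds for Memoryless Protocols

**Theorem 1.** Let $A,B\subset\mathcal I$ be disjoint sets of $\alpha N\ge1$ agents each, at graph distance $\ell$. For every exact memoryless protocol with local authority $K$, the following hold.

(i) $K\ge\bar v$.

(ii) There are constant references with $r_{\rm av}=2\alpha\bar r$, and a constant disturbance with $\|w\|_\infty\le2K/\ell$, for which $x\equiv0$ is a solution.

(iii) If the protocol is attractive, then $K\ge\alpha\ell\bar v$.

(iv) If $f_i=\phi_i(z_i)-(x_i-r_i)+\dot r_i$ for some functions $\phi_i$, monotone or not, then $K\ge\alpha\ell\bar r/2$.

*Proof:* Put $\omega=\bar v/\bar r$ and $T=2\pi/\omega$. For $\sigma\in\{-1,0,1\}^N$, consider the references $r(t)=\sigma\bar r\sin\omega t$. Let $f^\sigma(t,x)$ be the closed-loop field and $F^\sigma(t,x)$ its Filippov set. This set is $T$-periodic in $t$. By the continuity assumption on $f_i$, it is upper semicontinuous in $(t,x)$.

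**Sliding.** We claim that for every $t$,

$$\dot r_{\rm av}(t)\mathbf 1\in F^\sigma(t,r_{\rm av}(t)\mathbf 1). \tag{3}$$

Fix a solution and $\varepsilon>0$. By (2) and upper semicontinuity, for small $h$ and large $k$, the velocity $\dot x$ lies within $\varepsilon$ of the right side of (3) almost everywhere on $[t+kT,t+kT+h]$. By convexity, so does the difference quotient over this interval. Letting $k\to\infty$, then $h\to0$, then $\varepsilon\to0$ gives (3). The case $\sigma=\mathbf 1$, $t=0$ proves (i).

**Splicing.** Let $\sigma=\mathbf 1_A-\mathbf 1_B$, $\tau=\mathbf 1_A+\mathbf 1_B$ and $\eta=2K/\ell$. We claim that for every $t$,

$$F^\tau(t,0)\ \text{contains a vector }\zeta(t)\text{ with }\|\zeta(t)\|_\infty\le\eta. \tag{4}$$

By (3), $0\in F^{\pm\sigma}(t,0)$. Lemma 1 gives independent random vectors $X^n_\pm$ with $\mathbb Ef^{\pm\sigma}(t,X^n_\pm)\to0$. Let $h_i$ be the distance from $i$ to $A$, and choose $k$ independently and uniformly from $\{0,\dots,\ell-1\}$. Define $Y^n$ by taking its $i$th entry from $X^n_+$ if $h_i\le k$, and from $X^n_-$ otherwise. Then $Y^n$ has a density. For a fixed agent $i$ there are three cases.

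- If $k\ge h_i+1$, then $i$ and all its neighbors take their entries from $X^n_+$. Also $i\notin B$, so $\tau_i=\sigma_i$. Hence $f_i^\tau(t,Y^n)=f_i^\sigma(t,X_+^n)$.
- If $k\le h_i-2$, they all take their entries from $X^n_-$, and $i\notin A$. Hence $f_i^\tau(t,Y^n)=f_i^{-\sigma}(t,X_-^n)$.
- The remaining values of $k$ have probability at most $2/\ell$. For them $|f_i^\tau(t,Y^n)|\le K$ when $n$ is large.

Therefore $\limsup_n|\mathbb Ef_i^\tau(t,Y^n)|\le\eta$, and a convergent subsequence gives (4). At $t=T/4$ the references have $r=\bar r\tau$ and $\dot r=0$. Thus $w=-\zeta(T/4)$ proves (ii).

**Attractive protocols.** Use the references given by $\tau$. For $\varepsilon>0$ and $t_0\ge0$, let

$$\Omega=\{(t,x):\ t\ge t_0,\ \ x_i\le\varepsilon+\eta(t-t_0)\ \text{for all }i\}.$$

Fix $(t,x)\in\Omega$, and let $Y^n$ represent $\zeta(t)$ as in Lemma 1. If the $i$th constraint is active, then $x_i>0$ and $x_i\ge x_j$ for all $j$. Attractiveness gives $f_i^\tau(t,x+Y^n)\le f_i^\tau(t,Y^n)$. Any limit point $\zeta'$ of $\mathbb Ef^\tau(t,x+Y^n)$ therefore lies in $F^\tau(t,x)$ and has $\zeta_i'\le\eta$ for all active $i$. So $(1,\zeta')$ is tangent to $\Omega$. By Lemma 2, a solution that is in $\Omega$ at time $t_0$ can be continued within $\Omega$. It can be so continued for all time, since $\Omega$ is closed and exactness excludes finite escape.

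Suppose that $\eta<2\alpha\bar v$. Choose $h,\varepsilon>0$ with

$$2\alpha\bar r\sin\omega h>\eta h+2\varepsilon.$$

Every solution has $\|x(t_0)\|_\infty\le\varepsilon$ at all sufficiently late multiples $t_0$ of $T$. Continue it from such a time within $\Omega$. Its tracking error at $t_0+h$ then exceeds $\varepsilon$. Repeating this at times tending to infinity produces a solution that violates (2). Hence $\eta\ge2\alpha\bar v$, which is (iii).

**Protocols with the feedforward of (1).** The protocol is also exact for the bound $\bar r/2$. By (ii), $x\equiv0$ is a solution for $r=\bar r\tau/2$ and some constant $w$ with $\|w\|_\infty\le\eta$. For the form in (iv), it is then an undisturbed solution for the references $r+w$. If $\eta<\alpha\bar r$, these references have a positive average, and they satisfy Assumption 2 because $\alpha\le1/2$. This contradicts exactness and proves (iv). ∎

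### B. Distributed Average Tracking with Minimal Authority Using Neighbors' Positions

By Theorem 1, a network-independent memoryless protocol must give up both attractiveness and the feedforward terms of (1). In this subsection such a protocol is constructed.

Fix a spanning tree with root $o$. Let $\pi(j)$ be the parent of $j$, and $\mathcal C_i$ the set of children of $i$. For $j\ne o$, put

$$e_j=x_{\pi(j)}-x_j,\qquad s_j=\mathrm{sgn}(e_j),$$

and let $s_o=0$. Give each agent a sign $\chi_i\in\{-1,1\}$, a mass $m_i>0$ and a gain $\beta_i>0$, such that

$$\kappa:=\frac1N\sum_i\chi_im_i>0.$$

Consider the control input

$$
\begin{aligned}
u_i&=\frac1{m_i}\Big[\beta_is_i-\chi_i\sum_{j\in\mathcal C_i}\chi_j\beta_js_j+\kappa\chi_id_i\Big],\\
d_i&=\dot r_i+\lambda\big(r_i-\mathrm{sat}(x_i)\big),
\end{aligned} \tag{5}
$$

where $\lambda>0$ and $\mathrm{sat}$ clips to $[-2\bar r,2\bar r]$. Note that $|d_i|\le\rho:=\bar v+3\lambda\bar r$. Every child is drawn toward its parent. A parent is drawn toward children of its own sign and retreats from the others.

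The input (5) is bounded, so solutions exist for all time. At almost every time, a Filippov solution satisfies (5) with one multiplier $s_j\in\mathrm{Sgn}(e_j)$ per edge, shared by both ends. Only this property of solutions is used below. Multiplying by $\chi_im_i$ and summing cancels every edge term:

$$\sum_i\chi_im_iu_i=\kappa\sum_id_i. \tag{6}$$

Define the Lyapunov function $V=\sum_{j\ne o}\beta_j|e_j|$. At almost every time, $\dot e_j=0$ for all $j$ with $e_j=0$, and

$$\dot V=\sum_{j\ne o}\beta_js_j\dot e_j=-\sum_i\Big(\beta_is_i-\sum_{j\in\mathcal C_i}\beta_js_j\Big)\dot x_i. \tag{7}$$

**Lemma 3.** Suppose that, for some $\gamma>0$, we have $\dot V\le-\gamma$ at almost every time when $V>0$. Suppose also that $\Delta:=\bar w\sum_im_i/(\kappa N)<\lambda\bar r$. Then the agents agree after a finite time, and $\limsup_{t\to\infty}|x_i-r_{\rm av}|\le\Delta/\lambda$.

*Proof:* The function $V$ reaches zero and stays there. Let $y$ be the common position and $\varepsilon=y-r_{\rm av}$. By (6),

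$$\big|\dot\varepsilon+\lambda(\mathrm{sat}(y)-r_{\rm av})\big|\le\Delta.$$

The term $\mathrm{sat}(y)-r_{\rm av}$ has the sign of $\varepsilon$ and modulus at least $\min(|\varepsilon|,\bar r)$. Hence $\frac d{dt}|\varepsilon|\le-\lambda\min(|\varepsilon|,\bar r)+\Delta$, which gives the claim. ∎

**Theorem 2.** For every connected graph and every $K>\bar v$, the tree and the parameters in (5) can be chosen so that the protocol is exact and has authority $K$.

*Proof:* **Parameters.** Choose $\lambda$ so that $\rho<K$. Fix $a\in(\rho,K)$ and $\theta=(K-a)/N$. Root any spanning tree at the neighbor of one of its leaves. Working upward from the leaves, call a node *positive* ($\chi_i=1$) if it has a negative child, and *negative* ($\chi_i=-1$) otherwise. The root is positive, and so is the parent of every negative node.

For a negative node $l$, let $\mu_l$ be the number of negative nodes in its subtree, including $l$. For a positive node $i$, let $\mu_i$ be the sum of $\mu_l$ over its negative children. Then every $\mu_i\ge1$, and $\sum_i\chi_i\mu_i=0$. For a small $\kappa>0$, set

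$$m_o=\mu_o+\kappa N,\qquad m_i=\mu_i\ \ (i\ne o),\qquad
\beta_j=\begin{cases}a\mu_j,&j\text{ negative},\\ \theta,&j\text{ positive}.\end{cases}$$

This agrees with the definition of $\kappa$. At any node $i$, the incident edges whose lower end is negative have total gain $a\mu_i$. So if $\kappa\rho\le\theta$, then

$$|u_i|\le a+(N-1)\theta+\kappa\rho\le K.$$

**Dissipation.** Split the coupling at node $i$ into its attractive and repulsive parts,

$$P_i=\beta_is_i-\sum_{j\in\mathcal C_i,\ \chi_j=\chi_i}\beta_js_j,\qquad R_i=\sum_{j\in\mathcal C_i,\ \chi_j\ne\chi_i}\beta_js_j.$$

Then $m_i\dot x_i=P_i+R_i+\kappa\chi_id_i$ and $\dot V=-\sum_i(P_i-R_i)\dot x_i$. Hence, uniformly in $s$ and $d$,

$$\dot V=-Q(s)+O(\kappa),\qquad Q(s)=\sum_i\frac{P_i^2-R_i^2}{\mu_i}. \tag{8}$$

For a positive node $i$, the term $R_i$ is the sum of $P_l=a\mu_ls_l$ over its negative children $l$. By the Cauchy-Schwarz inequality,

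$$\frac{R_i^2}{\mu_i}\le\sum_{l\in\mathcal C_i,\ \chi_l=-1}\frac{P_l^2}{\mu_l}, \tag{9}$$

with equality only if these children have equal $s_l$.

For a negative node $l$, let $B_l$ be the set of positive nodes whose nearest negative ancestor is $l$. Telescoping gives $\sum_{i\in B_l}P_i=R_l$. Counting negative descendants gives $\sum_{i\in B_l}\mu_i=\mu_l-1$. Therefore

$$\frac{R_l^2}{\mu_l}\le\Big(1-\frac1{\mu_l}\Big)\sum_{i\in B_l}\frac{P_i^2}{\mu_i}. \tag{10}$$

Each $P_i^2/\mu_i$ occurs in at most one of the bounds (9) and (10), so $Q\ge0$. For positive $i$, it occurs with coefficient less than one, if at all. Thus $Q(s)=0$ forces $P_i=0$ at every positive node and equality in (9). By induction upward from the leaves,

$$Q(s)=0\ \Longrightarrow\ s_j=0\text{ for positive }j,\text{ and negative siblings have equal }s_l. \tag{11}$$

**Strict decrease.** Call $(e,s,d)$ a *configuration* if $e\neq0$, $s_j\in\mathrm{Sgn}(e_j)$, $|d_i|\le\rho$, and the velocities given by the first line of (5) satisfy $\dot e_j=0$ whenever $e_j=0$. A solution yields a configuration at almost every time with $V>0$. We claim that, for all small $\kappa$, the expression (7) satisfies

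$$\dot V\le-\kappa aN(a-\rho)/2 \tag{12}$$

in every configuration.

Otherwise there are configurations violating (12) along a sequence $\kappa\to0$. Pass to a subsequence on which the sign pattern of $e$ is fixed, $s\to s^*$ and $\dot x\to v^*$. By (8), $Q(s^*)\le0$, so (11) applies to $s^*$.

For positive $j\ne o$, the equality $s_j^*=0$ forces $e_j=0$, and so $v_j^*=v_{\pi(j)}^*$. For negative $l$, (5) and (11) give $v_l^*=as_l^*=v^*_{\pi(l)}$. Hence all entries of $v^*$ are equal, and all negative nodes have the same $s_l^*$. Since $e\ne0$, this common value is $1$ or $-1$. Reversing all signs if necessary, assume that it is $1$.

Then $\dot x_o\to a$. Along the subsequence, each negative node has either $e_l>0$ and $s_l=1$, or $e_l=\dot e_l=0$. Each positive node $j\neq o$ has $\dot e_j=0$. Using (7) and then (6),

$$\dot V=a\sum_{\chi_l=-1}\mu_l\dot e_l=a\sum_i\chi_i\mu_i\dot x_i=\kappa a\Big(\sum_id_i-N\dot x_o\Big)\le\kappa aN(\rho-\dot x_o).$$

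Since $\dot x_o\to a>\rho$, inequality (12) holds eventually along the subsequence. This contradiction proves the claim. Lemma 3 with $\bar w=0$ now gives exactness. ∎

**Remark 2.** The threshold $\bar v$ is optimal by Theorem 1(i). The parameter $\kappa$ is obtained by compactness and depends on the graph and on $K$. The next subsection gives explicit parameters, at the cost of a constant factor in the authority.

### C. Explicit Protocols Matching the Lower Bounds

**Theorem 3.** On every connected graph, the following protocols of the form (5) exist.

(a) For each $K\ge20\bar v$, there is an exact protocol with authority $K$ such that, whenever $\bar w\le K/(200D)$, every solution satisfies

$$\limsup_{t\to\infty}|x_i-r_{\rm av}|\le180\,D\,\bar r\,\bar w/K.$$

(b) There is an exact attractive protocol with authority $20D\bar v$.

*Proof:* Use a breadth-first spanning tree, which has depth at most $D$. Let $n_i$ be the size of the subtree of $i$, so that $\sum_{i\ne o}n_i\le DN$. In both parts, $m_i=n_i$ and $\beta_i=an_i$ for $i\ne o$, with $a\ge\kappa\rho$. Since $\sum_{j\in\mathcal C_i}n_j=n_i-1$,

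$$|u_i|\le2a\ \ (i\neq o),\qquad|u_o|\le aN/m_o. \tag{13}$$

Fix a time at which $V>0$, equations (5) and (7) hold, and $\dot e_j=0$ whenever $e_j=0$. Delete the edges with $e_j\ne0$, and call the remaining components *clusters*. The agents of a cluster $S$ have a common velocity $c_S$. By (7),

$$\dot V=-a\sum_Sc_SZ_S,\qquad Z_S=\sum_{i\in S}\Big(n_is_i-\sum_{j\in\mathcal C_i}n_js_j\Big). \tag{14}$$

Let $S_o$ be the cluster of the root and $n=N-|S_o|\ge1$. The nodes outside $S_o$ form whole subtrees, so

$$|Z_{S_o}|\le n,\qquad\sum_{i\notin S_o}n_i\le Dn. \tag{15}$$

Any other cluster has a top node $k$ with $s_k=\pm1$. Reversing all signs leaves $c_SZ_S$ unchanged, so we take $s_k=1$ when bounding this product.

**Part (a).** Choose $\lambda$ so that $\rho=K/10$. Then $\lambda\ge\rho/(6\bar r)$. Set

$$\chi_i=(-1)^{\mathrm{depth}(i)},\qquad m_o=2N,\qquad a=5\rho.$$

The sum $\sum_i\chi_in_i$ counts the nodes of even depth, so $1<\kappa<2$. By (13), the authority is $K$ and $|u_o|\le5\rho/2$. The hypothesis reads $\bar w\le\rho/(20D)$.

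Fix $S\ne S_o$ with top node $k$. Consider the nodes $j\notin S$ whose parent lies in $S$. Let $H_0$ and $J_0$ be the sums of $n_j$ and of $n_js_j$ over those whose parent is at even distance from $k$. Define $H_1$ and $J_1$ likewise for odd distance. Then $n_k=|S|+H_0+H_1$. Put

$$b=n_k-J_1,\qquad M=\sum_{i\in S}\chi_k\chi_in_i,\qquad W_S=\bar w\sum_{i\in S}n_i.$$

Here $Z_S=b-J_0$ and $b\ge|S|+H_0$. Substitute $n_i=1+\sum_{j\in\mathcal C_i}n_j$ at the nodes of $S$ at even distance from $k$. This shows that $M$ equals $H_0$ plus the number of those nodes. Hence

$$|J_0|\le H_0<M\le b,\qquad b\pm J_0\ge|S|. \tag{16}$$

Sum the equations of motion over $S$ with weights $\chi_k\chi_in_i$. The internal edges cancel, and

$$Mc_S\ge a(b+J_0)-2\rho|S|-W_S\ge3\rho(b+J_0)-W_S. \tag{17}$$

We show that $c_SZ_S\ge3\rho|S|-5W_S$ in each of three cases.

- If $c_S\ge0$ and $Z_S\ge M$, then $c_SZ_S\ge Mc_S\ge3\rho|S|-W_S$.
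- If $c_S\ge0$ and $Z_S<M$, multiply (17) by $Z_S/M\in(0,1)$. By (16), $(b^2-J_0^2)/M\ge b-H_0\ge|S|$. Again $c_SZ_S\ge3\rho|S|-W_S$.
- If $c_S<0$, then (17) gives $3\rho(b+J_0)+M|c_S|\le W_S$. Also $|c_S|\le11\rho$ and $Z_S\le b+J_0+2M$. Hence $|c_S|Z_S+3\rho|S|\le14\rho(b+J_0)+2M|c_S|\le5W_S$.

The root cluster has speed at most $5\rho/2+\bar w$. Combining (14) and (15),

$$\dot V/a\le-3\rho n+5D\bar wn+(5\rho/2+\bar w)n\le-n(\rho/2-6D\bar w)\le-\rho/5.$$

Finally, $\sum_im_i\le3DN$, so $\Delta\le3D\bar w<\rho/6\le\lambda\bar r$. Lemma 3 bounds the ultimate error by $18D\bar r\bar w/\rho=180D\bar r\bar w/K$. The case $\bar w=0$ gives exactness.

**Part (b).** Choose $\lambda$ so that $\rho=2\bar v$. Set $\chi_i=1$, $m_o=DN$ and $a=5D\rho$. Then (5) is attractive and $\kappa\le2D$. By (13), the authority is $20D\bar v$.

With $m_S=\sum_{i\in S}m_i$, summing over a cluster gives

$$m_Sc_S=aZ_S+\kappa\sum_{i\in S}d_i.$$

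For $S\ne S_o$ we have $Z_S\ge|S|$, and so $c_SZ_S\ge3D\rho|S|^2/m_S$. By the Cauchy-Schwarz inequality and (15), these terms sum to at least $3\rho n$. For the root cluster, $c_{S_o}Z_{S_o}\ge-n\kappa\rho N/m_o\ge-2\rho n$. Thus $\dot V\le-a\rho$, and Lemma 3 applies. ∎

**Corollary 1.** Let $G$ be a path, a cycle or a square grid.

1. The infimal authority of exact memoryless protocols is $\bar v$. For attractive ones it lies between $D\bar v/16$ and $20D\bar v$.
2. Let $K\ge20\bar v$. Consider the largest level $\bar w$, in the sense of a supremum, at which some exact memoryless protocol of authority $K$ guarantees an ultimate error below $\bar r/2$. This level lies between $K/(400D)$ and $8K/D$.

*Proof:* Take for $A$ and $B$ two opposite end segments, arcs or strips, each with a quarter of the nodes or columns, rounded up. Then $\alpha\ge1/4$ and $\ell\ge D/4$. Apply Theorems 1 to 3. ∎

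### D. Distributed Average Tracking for Heterogeneous Physical Agents

Now let $x_i,r_i\in\mathbb R^p$, with Assumption 2 holding in each coordinate. As in [1], each agent obeys one of

$$\dot x_i=u_i,\qquad\ddot x_i=u_i,\qquad M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=u_i.$$

The functions $M_i,C_i,g_i$ are continuous and unknown, and $M_i$ is symmetric. They satisfy

$$k_1I\le M_i\le k_2I,\qquad\|C_i\dot x_i+g_i\|_2\le\psi(\|\dot x_i\|_2)$$

for known constants $k_1,k_2>0$ and a known continuous nondecreasing function $\psi$.

**Assumption 3.** Each $\dot r_i$ is Lipschitz, with $\|\ddot r_i\|_\infty\le\bar a$ for a known $\bar a$. Agent $i$ has access to $r_i,\dot r_i,\ddot r_i$, to its own position and velocity, and to the relative positions and velocities of its neighbors.

Fix $K>\bar v+\bar a$. Let $\phi_i$ be the input of Theorem 2, applied in each coordinate to the variables $y_i=x_i+\dot x_i$ and the references $r_i+\dot r_i$. These references have bounds $\bar r+\bar v$ and $\bar v+\bar a$, so $\|\phi_i\|_\infty\le K$.

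Double integrators use $u_i=-\dot x_i+\phi_i$, and for them we write $q_i=\dot x_i$. The other agents run the private filter

$$\dot q_i=-q_i+\phi_i.$$

Single integrators use $u_i=q_i$. Euler-Lagrange agents use

$$u_i=-k_2\Big[\frac{\psi(\|\dot x_i\|_2)}{k_1}+\|q_i\|_2+\sqrt p\,K+1\Big]\frac{\xi_i}{\|\xi_i\|_2},\qquad\xi_i=\dot x_i-q_i, \tag{18}$$

with $u_i=0$ at $\xi_i=0$.

**Theorem 4.** Under Assumptions 1 to 3, every Filippov solution satisfies (2) in each coordinate. Suppose in addition that $q_i(0)=\dot x_i(0)$ and $\|q_i(0)\|_\infty\le K$ for all $i$. Then $\|u_i\|_\infty\le K$ for single integrators and $\|u_i\|_\infty\le2K$ for double integrators, while Euler-Lagrange agents satisfy

$$\|u_i\|_2\le k_2\big[\psi(\sqrt p\,K)/k_1+2\sqrt p\,K+1\big].$$

None of these bounds depends on the graph or on the composition of the team.

*Proof:* Every agent satisfies $\dot q_i=-q_i+\phi_i$, so $\|q_i\|_\infty\le\max(K,\|q_i(0)\|_\infty)$. For an Euler-Lagrange agent with $\xi_i\ne0$, (18) gives

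$$\frac d{dt}\|\xi_i\|_2\le-\frac{\|u_i\|_2}{k_2}+\frac{\psi(\|\dot x_i\|_2)}{k_1}+\|q_i\|_2+\sqrt p\,K=-1.$$

Hence the velocities are bounded and solutions exist for all time. After a finite time, $\dot x_i=q_i$ for every agent. From then on $\dot y_i=\phi_i$, with one multiplier per edge and coordinate. By the proof of Theorem 2, $y_i-r_{\rm av}-\dot r_{\rm av}\to0$. Thus $\varepsilon_i=x_i-r_{\rm av}$ satisfies $\dot\varepsilon_i+\varepsilon_i\to0$, and so $\varepsilon_i\to0$.

Under the stated initialization, $\dot x_i=q_i$ and $\|q_i\|_\infty\le K$ hold from $t=0$. The input bounds follow. ∎

**Remark 3.** No variable is communicated in Theorem 4. However, it uses relative velocities and a bound on $\ddot r_i$, which the first algorithm of [1] does not assume. Whether relative velocities can be avoided while keeping network-independent bounds is not settled here.

## IV. Example and Discussion

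In this section, the protocol of Theorem 3(a) is written out for the path $1,\dots,N$, with $N$ even and root $N$. Here $n_i=i$, $\kappa=3/2$ and $s_i=\mathrm{sgn}(x_{i+1}-x_i)$, with $s_0=0$. The inputs are

$$u_i=a\Big(s_i+\frac{i-1}{i}s_{i-1}\Big)+(-1)^i\frac{3d_i}{2i}\quad(i<N),\qquad u_N=a\frac{N-1}{2N}s_{N-1}+\frac{3d_N}{4N}.$$

The edge-based law of [5] uses the difference $s_i-s_{i-1}$, whereas this law uses nearly the sum. Once the agents move together at velocity $c$, the alternating sum of the first $k<N$ equations, weighted by the masses, gives

$$as_k=\frac{\lceil k/2\rceil}{k}\,c-(-1)^k\frac3{2k}\sum_{i\le k}d_i.$$

Each relay therefore carries two signals. The slowly varying part supplies the common velocity. The alternating part passes a running average toward the root, and it almost cancels in each agent's input. Neither part grows with $N$.

For $N=1000$, Theorem 1(iii) shows that every exact attractive memoryless protocol needs authority above $125\bar v$. The explicit law above works with $20\bar v$, and Theorem 2 gives a law that works with $1.01\bar v$.

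These results concern ideal sliding motions, in which both ends of an edge read the same sign. Independent sensor errors are not covered, and the convergence times may depend on the graph. The lower bounds apply to memoryless single-integrator protocols.

## V. Conclusions

The control authority needed for exact distributed average tracking without communication was studied. For memoryless single-integrator protocols tuned to the graph, its infimum was shown to equal the reference speed bound on every connected graph. On paths, cycles and square grids, attractive protocols were shown to lose a factor of the order of the diameter, and the best disturbance tolerance was determined up to constants. With relative velocity sensing and bounded reference accelerations, network-independent input bounds were also obtained for heterogeneous teams.

## References

[1] S. Rahili and W. Ren, "Heterogeneous distributed average tracking," arXiv:1612.00936, 2016.

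[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019.

[3] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *Proc. IEEE CDC*, 2006.

[4] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," *Int. J. Robust and Nonlinear Control*, 2015.

[5] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Automatic Control*, 2012.

[6] J. George and R. A. Freeman, "Robust dynamic average consensus algorithms," *IEEE Trans. Automatic Control*, 2019.

[7] R. Aldana-López, R. Aragüés, and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," *Automatica*, 2022.

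[8] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Automatic Control*, 2016.

[9] S. Ghapani, W. Ren, F. Chen, and Y. Song, "Distributed average tracking for double-integrator multi-agent systems with reduced requirement on velocity measurements," arXiv:1507.04780, 2015.

[10] S. Ghapani, S. Rahili, and W. Ren, "Distributed average tracking of heterogeneous physical second-order agents with no input signals constraint," arXiv:1703.09377, 2017.

[11] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus dynamics with arbitrary sign-preserving nonlinearities," *Automatica*, 2017; arXiv:1508.02080.

[12] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automatic Control*, 2009.

[13] H. Bondi, "Negative mass in general relativity," *Reviews of Modern Physics*, 1957.

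[14] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[16] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," *Proc. IEEE CDC*, 1996.

[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.
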